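# TURÁN NUMBERS AND THE OPTIMAL CONDITIONING OF CONDENSED FORMS OF POSITIVE DEFINITE PAIRS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted Golub-Kahan-Lanczos factorization of two $n\times n$ symmetric positive definite matrices $K$ and $M$ uses a basis with condition number $\sqrt{\kappa_2(K)}$. We determine how much can be gained by abandoning weighted orthogonality and allowing more nonzero entries. Consider all reductions $(S^TKS,\,S^{-1}MS^{-T})$ with at most $s$ nonzero entries above the two diagonals. If $t(n,r)\le s<t(n,r+1)$, where $t(n,r)$ is the Turán number, then in the worst case over $\kappa_2(K)\le\kappa$ the least value of $\kappa_2(S)$ is $\kappa^{1/(2r)}$, up to a factor depending only on $n$. More generally, a clustering of the eigenvalues of $K$ gives the optimum for every spectrum of $K$, up to a factor depending only on the normalized second matrix, provided that this matrix is generic. For $n\ge10^4$ we also obtain pairs for which no factorization with at most $n^2/(400\ln n)$ nonzero entries improves on $\sqrt{\kappa_2(K)}$ at all.

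**Key words.** weighted Golub-Kahan-Lanczos bidiagonalization, condensed form, condition number, lower bound, linear response eigenvalue problem, Turán number

**AMS subject classifications.** 65F15, 65F35, 15A21, 15A12

## 1. Introduction.

Let $K,M\in\mathbb R^{n\times n}$ be symmetric positive definite. To compute eigenvalues of $MK$ and of the linear response matrix $\mathbf H=\begin{bmatrix}0&M\\K&0\end{bmatrix}$ [1], Zhong and Xu [20] use the factorization

$$KY=XB,\qquad MX=YB^T,\qquad X^TMX=Y^TKY=I,\tag{1.1}$$

with $B$ bidiagonal. Their weighted Golub-Kahan-Lanczos (wGKL) algorithms generate it column by column. Whatever the initial vector, weighted orthogonality forces $\kappa_2(Y)=\sqrt{\kappa_2(K)}$ and $\kappa_2(X)=\sqrt{\kappa_2(M)}$. The conditioning of the weight is known to enter rounding error bounds for weighted orthogonalization [12], and [20, Section 6] leaves open how the weighted norm affects stability. This suggests asking whether another factorization, possibly with more nonzero entries, could have better conditioned bases.

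There are many candidates. Any invertible $S$ gives a pair

$$\hat K=S^TKS,\qquad \hat M=S^{-1}MS^{-T}\tag{1.2}$$

with the same eigenvalue problem. For $S=Y$ one obtains $(I,B^TB)$. Teng and Li [13] make $\hat K$ tridiagonal and $\hat M$ diagonal. For pencils, Garvey et al. [7] and Tisseur [14] construct tridiagonal forms from elementary transformations whose conditioning they try to keep small, and He and Kressner [9] give upper bounds for the conditioning of a diagonalizing congruence. In the other direction, dimension counts show that a general matrix of order at least five has no unitary reduction to tridiagonal form [5, 10]. To our knowledge, the literature contains no lower bound in terms of $\kappa_2(K)$ that applies to all sparse forms (1.2).

In this paper we determine the trade-off between sparsity and conditioning. Let $s$ bound the total number of nonzero entries above the diagonals of $\hat K$ and $\hat M$. Let $\Phi_n(s,\kappa)$ be the best achievable $\kappa_2(S)$ in the worst case over pairs with $\kappa_2(K)\le\kappa$. We prove that

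$$c_n\,\kappa^{1/(2r)}\le\Phi_n(s,\kappa)\le\kappa^{1/(2r)}\qquad\text{if}\quad t(n,r)\le s<t(n,r+1),\tag{1.3}$$

where $c_n>0$ and $t(n,r)$ is the largest number of edges of an $r$-partite graph on $n$ vertices [15]. Thus the exponent $1/2$ of wGKL, which needs only $s=n-1$, cannot be lowered until $s=\lfloor n^2/4\rfloor$. There it drops to $1/4$. When $s$ is a fixed fraction of $n^2$ and $n$ is large, the constant in (1.3) can be taken independent of $n$.

The bounds (1.3) follow from a result for each spectrum of $K$ separately. For generic $M$, in a sense made precise below, one can do no better, up to a constant, than to cluster the eigenvalues of $K$ and diagonalize the pair within each cluster. Finally, for very sparse forms and large $n$ we remove the constant altogether, even for factorizations that ignore symmetry. All these results concern complete $n\times n$ reductions. They are not a rounding error analysis and do not assert that wGKL is unstable.

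Our proofs use dimension counting as in [5, 10]. The quantitative versions follow Warren's approach to lower bounds for nonlinear approximation [17] and the covering estimates of [18, 19]. The main new step bounds the dimension of the orthogonal factors that a well-conditioned $S$ can produce, through an extremal property of permutations.

Section 2 describes the clustering reduction, and Section 3 proves the lower bounds. Examples are worked out in Section 4. Section 5 treats reduction by congruence, and Section 6 lists the remaining questions.

All matrices are real. We write $\|\cdot\|$ for the spectral norm and $\kappa_2(S)=\|S\|\|S^{-1}\|$. Inequalities between symmetric matrices refer to the semidefinite order. The symmetric matrices are identified with $\mathbb R^N$, $N=\binom n2+n$, through their upper triangles, and $\nu(G)$ is the number of nonzero entries of $G$ above the diagonal. We use the following facts on semialgebraic sets [2, Sections 2.8 and 9.3]. Dimension does not increase under closure or under semialgebraic maps. The dimension of a set is at most that of its image plus the largest dimension of a fiber. A subset of $\mathbb R^N$ of dimension less than $N$ has measure zero.

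## 2. Condensed forms and the clustering reduction.

The *size* of the form (1.2) is $\nu(\hat K)+\nu(\hat M)$. For an integer $s\ge0$ define

$$\mu_s(K,M)=\inf\{\kappa_2(S):\ \nu(\hat K)+\nu(\hat M)\le s\},\qquad \Phi_n(s,\kappa)=\sup_{\kappa_2(K)\le\kappa}\mu_s(K,M).$$

The positions of the nonzero entries are free and may depend on the pair. Replacing $S$ by $S^{-T}$ shows that $\mu_s(K,M)=\mu_s(M,K)$, so the roles of the two matrices can be exchanged throughout.

Let $d_1^2\ge\dots\ge d_n^2$ be the eigenvalues of $K$, with $d_i>0$. A *clustering* is a partition of $\{1,\dots,n\}$ into intervals $J_1,\dots,J_r$. Its *cost* and its *spread* are

$$\sum_{a<b}|J_a||J_b|\qquad\text{and}\qquad \max_a\ \max_{i,j\in J_a}\frac{d_i}{d_j},$$

respectively. Let $\Gamma_s(K)$ be the least spread of a clustering of cost at most $s$. Each clustering leads to a reduction.

**ALGORITHM 1** (clustering reduction).

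1. Write $K=Q\operatorname{diag}(D_1^2,\dots,D_r^2)Q^T$, with $Q$ orthogonal and $D_a=\operatorname{diag}(d_i)_{i\in J_a}$. Partition $Q^TMQ=[M_{ab}]$ accordingly.
2. For each $a$, find an orthogonal $V_a$ such that $V_a^TD_aM_{aa}D_aV_a$ is diagonal.
3. Set $S=Q\operatorname{diag}\big(\|D_1\|D_1^{-1}V_1,\dots,\|D_r\|D_r^{-1}V_r\big)$.

**LEMMA 2.1.** *For all $K,M>0$ and $s\ge0$, one has $\mu_s(K,M)\le\Gamma_s(K)$.*

*Proof.* The singular values of the matrix $S$ in Algorithm 1 are $\|D_a\|/d_i$, $i\in J_a$. So $\kappa_2(S)$ equals the spread. The matrix $\hat K$ is diagonal, and so are the diagonal blocks of $\hat M$. Hence the size is at most the cost. ∎

An orthogonal change of coordinates leaves $\mu_s$ unchanged. Every pair can therefore be written as

$$K=D^2,\qquad M=D^{-1}AD^{-1},\qquad D=\operatorname{diag}(d_1,\dots,d_n),\quad d_1\ge\dots\ge d_n>0.\tag{2.1}$$

The *normalized matrix* $A>0$ has the same eigenvalues as $MK$. With $W=DS$, the relations (1.2) become

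$$\hat K=W^TW,\qquad A=W\hat MW^T.\tag{2.2}$$

## 3. Lower bounds.

We first fix the spectrum of $K$, then only its condition number, and finally consider very sparse forms.

### 3.1. A prescribed spectrum of $K$.

View a permutation $w$ as the list $w(1),\dots,w(n)$. A pair $x<y$ is *inverted* if $y$ is listed before $x$, and $\operatorname{inv}(w)$ is the number of inverted pairs.

**LEMMA 3.1.** *Let $d_1\ge\dots\ge d_n>0$ and $\Gamma\ge1$. Suppose that $d_x/d_y\le\Gamma$ for every inverted pair $x<y$ of $w$. Then there is a clustering of spread at most $\Gamma$ and cost at most $\binom n2-\operatorname{inv}(w)$.*

*Proof.* An ordered partition $(J_1,\dots,J_r)$ of $\{1,\dots,n\}$ into arbitrary nonempty sets defines a permutation: list $J_1$ in decreasing order, then $J_2$ in decreasing order, and so on. Call the partition admissible if this permutation satisfies the hypothesis. The permutation $w$ comes from an admissible partition into singletons.

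Choose an admissible partition with the largest number of inverted pairs and, subject to this, the largest $\sum_a|J_a|^2$. It suffices to show that $\max J_a<\min J_{a+1}$ for all $a$. In that case the sets are intervals, and the inverted pairs are exactly the pairs within a set.

Suppose instead that $y=\max J_a>x=\min J_{a+1}$. Put

$$U=\{i\in J_a:i<x\},\quad V=J_a\setminus U,\qquad U'=\{i\in J_{a+1}:i>y\},\quad V'=J_{a+1}\setminus U',$$

and denote their cardinalities by $u,v,u',v'$. Then $y\in V$, $x\in V'$, and $V\cup V'\subset[x,y]$. No pair in $U\times J_{a+1}$ or $V\times U'$ is inverted. So $J_a\cup J_{a+1}$ contains at least

$$u(u'+v')+vu'\tag{3.1}$$

pairs that are not inverted. We now repartition $J_a\cup J_{a+1}$, discarding an empty set if one occurs. Pairs with an element outside this union keep their order.

If $u\ge u'$, use $(U\cup V\cup V',\,U')$. The largest element of the first set is $y$, and each of its other elements formed an inverted pair with $y$. So the first set has spread at most $\Gamma$. The second set lies in $J_{a+1}$, and no pair between the two sets is inverted. Hence the new partition is admissible. The union now has $u'(u+v+v')$ pairs that are not inverted, which is at most (3.1). The sum of squares increases by $2v'(u+v-u')>0$, contradicting the choice of the partition.

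If $u<u'$, use $(U,\,V\cup V'\cup U')$. The smallest element of the second set is $x$, and each of its other elements formed an inverted pair with $x$. The new partition is again admissible. The union now has $u(v+v'+u')$ pairs that are not inverted, which is less than (3.1). This is also a contradiction. ∎

We need the Bruhat decomposition; see, e.g., [6, Chapter 10]. Let $P_w$ be the permutation matrix with $P_we_j=e_{w(j)}$. Every invertible matrix equals $T_1P_wT_2$ for a unique $w$, with $T_1,T_2$ invertible and upper triangular. Moreover, $T_1$ can be chosen with unit diagonal and with its other nonzero entries confined to the inverted pairs $(x,y)$.

Let $\mathcal O_w$ be the set of orthogonal matrices belonging to $w$. Such a matrix is, up to column signs, the orthogonal QR factor of $T_1P_w$. Therefore

$$\dim\mathcal O_w\le\operatorname{inv}(w).\tag{3.2}$$

Multiplication by $T_1$ and $T_2$ preserves the rank of each submatrix formed by rows $i,\dots,n$ and columns $1,\dots,j$. Apply this to $Q\in\mathcal O_w$ and to $Q^T=T_2^{-1}P_w^TT_1^{-1}$. For each $j$ we obtain indices with

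$$Q_{i'j'}\ne0,\quad i'\ge w(j),\ j'\le j,\qquad\text{and}\qquad Q_{i''j''}\ne0,\quad i''\le w(j),\ j''\ge j.\tag{3.3}$$

**THEOREM 3.2.** *For each $n$ there is a closed set $\mathcal E$ of symmetric matrices, of measure zero, with the following property. For every compact set $\mathcal A$ of positive definite matrices disjoint from $\mathcal E$, there is a constant $c>0$ such that the pairs (2.1) satisfy*

$$c\,\Gamma_s(K)\le\mu_s(K,M)\le\Gamma_s(K)$$

*for all $A\in\mathcal A$, all $s\ge0$, and all $d_1\ge\dots\ge d_n>0$.*

*Proof.* The upper bound is Lemma 2.1. To define $\mathcal E$, let

$$\mathcal F_s=\{R\hat MR^T:\ R\text{ invertible upper triangular},\ \hat M=\hat M^T,\ \nu(R^TR)+\nu(\hat M)\le s\}.$$

For an invertible diagonal $\Theta$, the pair $(R\Theta,\Theta^{-1}\hat M\Theta^{-1})$ gives the same element of $\mathcal F_s$. We may thus require that $R^TR$ have unit diagonal. Since $R^TR$ determines $R$ up to row signs, $\dim\mathcal F_s\le s+n$.

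Let $\mathcal E$ be the closure of the union of the sets

$$\{QFQ^T:\ Q\in\mathcal O_w,\ F\in\overline{\mathcal F_s}\},\qquad \operatorname{inv}(w)+s<\binom n2.$$

By (3.2), $\dim\mathcal E<N$, so $\mathcal E$ has measure zero.

Suppose that no $c$ exists for $\mathcal A$. As $\Gamma_s=1$ for $s\ge\binom n2$, there are a fixed $s$ and a sequence of triples $(A,D,S)$, with $A\in\mathcal A$ and forms of size at most $s$, along which

$$\kappa_2(S)/\Gamma_s(D^2)\to0.\tag{3.4}$$

We suppress the index of the sequence and scale $S$ so that $\|S^{-1}\|=1$.

Permuting the columns of $S$ changes neither the size nor $\kappa_2(S)$. By QR factorization with column pivoting [8], we may therefore assume that

$$DS=Q\Sigma R_1,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\quad\sigma_1\ge\dots\ge\sigma_n>0,$$

where $Q$ is orthogonal and $R_1$ is unit upper triangular with entries of modulus at most one. Both $\|R_1\|$ and $\|R_1^{-1}\|$ are at most $\omega=n2^n$. From $D^{-1}Q\Sigma=SR_1^{-1}$ and $\Sigma^{-1}Q^TD=R_1S^{-1}$ we obtain

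$$|Q_{ij}|\,\sigma_j\le\omega\,\kappa_2(S)\,d_i,\qquad |Q_{ij}|\,d_i\le\omega\,\sigma_j.\tag{3.5}$$

Moreover, (2.2) with $R=\Sigma R_1$ shows that $Q^TAQ\in\mathcal F_s$.

Pass to a subsequence along which $A\to A^*\in\mathcal A$ and $Q\to Q^*$, and let $Q^*\in\mathcal O_w$. Then $Q^{*T}A^*Q^*\in\overline{\mathcal F_s}$. Since $A^*\notin\mathcal E$,

$$\operatorname{inv}(w)\ge\binom n2-s.\tag{3.6}$$

Let $2\eta$ be the least modulus of a nonzero entry of $Q^*$. Far enough along the sequence, $|Q_{ij}|\ge\eta$ wherever $Q^*_{ij}\neq0$. Use (3.5) at the positions that (3.3) provides for $Q^*$. Since the $d_i$ and the $\sigma_j$ are nonincreasing, this gives

$$\sigma_j\le\frac\omega\eta\,\kappa_2(S)\,d_{w(j)},\qquad d_{w(j)}\le\frac\omega\eta\,\sigma_j,\qquad j=1,\dots,n.$$

Let $x<y$ be an inverted pair, so that $y=w(j)$ and $x=w(k)$ with $j<k$. Then

$$d_x\le\frac\omega\eta\,\sigma_k\le\frac\omega\eta\,\sigma_j\le\Big(\frac\omega\eta\Big)^2\kappa_2(S)\,d_y.$$

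Lemma 3.1 and (3.6) now yield $\Gamma_s(D^2)\le(\omega/\eta)^2\kappa_2(S)$, which contradicts (3.4). ∎

**REMARK 3.3.** The lower bound survives small relative perturbations of both matrices. Fix a positive definite $A\notin\mathcal E$, and let

$$\tilde K=D(I+E_1)D,\qquad\tilde M=D^{-1}(A+E_2)D^{-1},$$

with $E_1,E_2$ symmetric and of norm at most $\varepsilon$. Write $I+E_1=L^TL$, with $L$ the upper triangular Cholesky factor, and put $Z=D^{-1}LD$. Because the $d_i$ are nonincreasing, $\|Z-I\|_F\le\|L-I\|_F$.

The form that $S$ produces from $(\tilde K,\tilde M)$ is the form that $ZS$ produces from the pair (2.1) with normalized matrix $L(A+E_2)L^T$. Apply Theorem 3.2 to a compact neighborhood of $A$. It follows that $\mu_s(\tilde K,\tilde M)\ge c'\,\Gamma_s(D^2)$ for some $\varepsilon,c'>0$ depending only on $A$.

### 3.2. A prescribed condition number of $K$.

The Turán number $t(n,r)$ is the maximum of $\sum_{a<b}n_an_b$ over nonnegative integers with $n_1+\dots+n_r=n$. It is attained when the $n_a$ differ by at most one. One has

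$$0=t(n,1)<t(n,2)=\lfloor n^2/4\rfloor<\dots<t(n,n)=\binom n2.$$

The constant in Theorem 3.2 comes from compactness. For constants independent of $n$ we need a covering estimate. The slicing argument below is standard [18, 19]. We include it because we need a version that loses no power of the ambient dimension.

**LEMMA 3.4.** *Let $\mathcal V\subset\mathbb R^k$ be the common zero set of polynomials of degree at most $d$, where $d\ge1$. Let $f:\mathbb R^k\to\mathbb R^m$ be a polynomial map of degree at most $d$, and suppose that $\mathcal Z=f(\mathcal V)$ has dimension at most $p$. Let $\pi$ be the nearest-point projection onto $[-1,1]^m$. For each integer $L\ge1$, the set $\pi(\mathcal Z)$ is covered by at most*

$$(2d)^k\sum_{j\le p}\binom mj(2L)^j\le(2d)^k\min\{3^mL^p,\ (1+2Lm)^p\}$$

*cubes of side $2/L$.*

*Proof.* On each coordinate axis choose $L$ points that divide $[-1,1]$ into intervals of length less than $2/L$. The corresponding hyperplanes divide $\mathbb R^m$ into closed boxes, some of them unbounded. The map $\pi$ sends each box into a cube of side $2/L$.

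Call an intersection of these hyperplanes a flat, and count $\mathbb R^m$ as a flat. The projection of $\mathcal Z$ onto any $p+1$ coordinates has measure zero. So the points can be chosen such that no flat of codimension greater than $p$ meets $\mathcal Z$.

For a box meeting $\mathcal Z$, take a face of least dimension that meets $\mathcal Z$, possibly the box itself. This face spans a flat $\mathcal L$ of some codimension $j\le p$, and its relative boundary misses $\mathcal Z$. Hence its relative interior contains a connected component of $\mathcal Z\cap\mathcal L$. The component determines the face, and the face belongs to $2^j$ boxes.

There are $\binom mjL^j$ flats of codimension $j$. Each $\mathcal Z\cap\mathcal L$ is a continuous image of a subset of $\mathbb R^k$ defined by polynomial equations of degree at most $d$. By Milnor's bound [11], such a set has at most $d(2d-1)^{k-1}\le(2d)^k$ components. Summing over $j$ proves the lemma. ∎

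**THEOREM 3.5.** *Let $1\le r\le n-1$, $t(n,r)\le s<t(n,r+1)$, and $\kappa\ge1$.*

(a) *There is a constant $c_n>0$, depending only on $n$, such that*

$$c_n\,\kappa^{1/(2r)}\le\Phi_n(s,\kappa)\le\kappa^{1/(2r)}.$$

(b) *If $\Delta=t(n,r+1)-s-n>0$, then $c_n$ can be replaced by $\exp(-Cn^2/\Delta)$, with an absolute constant $C$.*

*Both lower bounds hold already for pairs such that the eigenvalues of $MK$ lie in $[1,2]$, and hence $\kappa_2(M)\le2\kappa$.*

*Proof.* Put $\tau=\kappa^{1/(2r)}$. If $\kappa_2(K)\le\kappa$, divide $[d_n,d_1]$ into $r$ intervals whose endpoints have ratio at most $\tau$. This gives a clustering of cost at most $t(n,r)$, and Lemma 2.1 proves the upper bound.

For the lower bounds, split $n=n_0+\dots+n_r$ into parts differing by at most one, and take

$$D=\operatorname{diag}(\tau^rI_{n_0},\ \tau^{r-1}I_{n_1},\ \dots,\ I_{n_r}).$$

Then $\kappa_2(D^2)=\kappa$. A clustering of spread less than $\tau$ refines this block partition, so its cost is at least $t(n,r+1)>s$. Thus $\Gamma_s(D^2)\ge\tau$. Theorem 3.2, with one fixed $A\notin\mathcal E$ satisfying $I<A<2I$, proves (a).

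We turn to (b). Let $0<\theta\le1/8$ and $I\le A\le2I$. Suppose that $S$ gives a form of size at most $s$ and that $\kappa_2(S)\le\theta\tau$. This forces $\tau\ge8$. We first show that $A$ is close to a set of small dimension.

Scale $S$ so that $\|S^{-1}\|=1$, and let $DS=Q\Sigma U^T$ be an SVD with nonincreasing singular values. Partition $Q$ and $\Sigma$ like $D$. Since $d_i\le\sigma_i\le\theta\tau d_i$, the diagonal entries of $\Sigma_a$ lie in $[\tau^{r-a},\theta\tau^{r-a+1}]$. The bounds $\|D^{-1}Q\Sigma\|\le\theta\tau$ and $\|DQ\Sigma^{-1}\|\le1$ then give

$$\|Q_{ab}\|\le\theta\,\tau^{1-|a-b|},\qquad a\ne b.$$

Summing over the block diagonals, we see that $Q$ differs from its block diagonal part by at most $2\theta/(1-\tau^{-1})\le4\theta$. The orthogonal polar factor $Q_0$ of that part is block diagonal and satisfies $\|Q-Q_0\|\le8\theta$.

Put $R=Q_0\Sigma U^T$. By (2.2), $R^TR=\hat K$ and $R\hat MR^T=Q_0Q^TAQQ_0^T$. Therefore

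$$\|A-R\hat MR^T\|\le32\theta.\tag{3.7}$$

In addition, $RR^T=\operatorname{diag}(G_0,\dots,G_r)$ with

$$\tau^{2(r-a)}I\le G_a\le\tfrac14\tau^{2(r-a+1)}I.\tag{3.8}$$

Fix the off-diagonal positions allowed to be nonzero in $\hat K$ and $\hat M$, at most $s$ in total above the diagonals. There are at most $2^{n^2}$ choices. Let $\mathcal Z$ consist of all $R\hat MR^T$ such that $R^TR$ and the symmetric matrix $\hat M$ have the chosen patterns and $RR^T$ is block diagonal and satisfies (3.8). Each inequality in (3.8) can be written as an equation by setting the difference of its sides equal to $FF^T$, with a new unknown $F$. So $\mathcal Z$ is a set as in Lemma 3.4, with $k\le4n^2$ and $d=3$.

To bound its dimension, note that $(R^TR,\hat M)$ ranges over a linear space of dimension at most $s+2n$. Two matrices $R$ with the same $R^TR$ differ by an orthogonal left factor. The intervals in (3.8) are disjoint, so this factor preserves each coordinate block. It therefore ranges over a set of dimension at most $\sum_a\binom{n_a}2=\binom n2-t(n,r+1)$. Hence

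$$\dim\mathcal Z\le s+2n+\binom n2-t(n,r+1)=N-\Delta.$$

We now choose $A$ at random. Let $E$ be symmetric, with upper triangle uniformly distributed in $[-1,1]^N$. There is an absolute constant $C_0\ge1$ such that $\|E\|\le C_0\sqrt n/2$ with probability at least $1/2$ [16, Section 4.4]. On this event,

$$A=\tfrac32I+\frac{E}{C_0\sqrt n}$$

satisfies $I\le A\le2I$. For an integer $L\ge1$ put $\theta=1/(46C_0L)$, and let $\mathcal Z'=C_0\sqrt n\,(\mathcal Z-\frac32I)$. If (3.7) holds, then the Euclidean distance in $\mathbb R^N$ from $E$ to $\mathcal Z'$ is at most

$$32C_0n\theta\le\sqrt N/L.$$

The projection $\pi$ is nonexpansive and fixes $E$. Thus $E$ lies within $2\sqrt N/L$ of the center of one of the cubes that Lemma 3.4 provides for $\mathcal Z'$.

A ball of radius $\rho$ in $\mathbb R^N$ has volume at most $(\rho\sqrt{2\pi e/N})^N$. So each center accounts for probability at most $(5/L)^N$. Summed over all patterns and cubes, the probability is at most

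$$2^{n^2}\,6^{4n^2}\,3^NL^{N-\Delta}\,(5/L)^N\le C_1^{n^2}L^{-\Delta},$$

with $C_1$ absolute. Take $L=\lceil(4C_1^{n^2})^{1/\Delta}\rceil$, so that this is at most $1/4$. Then there is an $A$ with $I\le A\le2I$ for which no such $S$ exists, and hence $\mu_s\ge\theta\tau$. Since $\Delta\le n^2$, we have $\theta\ge\exp(-Cn^2/\Delta)$ for an absolute $C$. ∎

**COROLLARY 3.6.** *Let $0\le\rho<1$ and $r=\lfloor1/(1-\rho)\rfloor$. There are $c(\rho)>0$ and $n_0(\rho)$ such that, for all $n\ge n_0(\rho)$ and all $\kappa\ge1$,*

$$c(\rho)\,\kappa^{1/(2r)}\le\Phi_n\big(\lfloor\rho n^2/2\rfloor,\kappa\big)\le\kappa^{1/(2r)}.$$

*Proof.* We have $1-1/r\le\rho<1-1/(r+1)$. Also, $t(n,r)\le(1-1/r)n^2/2$ and $2t(n,r+1)/n^2\to1-1/(r+1)$. So for large $n$, Theorem 3.5 applies with $\Delta/n^2$ bounded away from zero. ∎

### 3.3. Exact optimality of the weighted basis.

For very sparse forms, not even a constant factor can be gained in the worst case. Here we allow two unrelated bases and two unrelated sparse factors.

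**THEOREM 3.7.** *Let $n\ge10^4$, $m=\lfloor n/2\rfloor$, and $\lambda_1>\dots>\lambda_n>0$. Put $\Lambda=\operatorname{diag}(\lambda_1^2,\dots,\lambda_n^2)$ and $A=Q^T\Lambda Q$, where $Q$ is a Haar distributed orthogonal matrix. With probability at least $1-e^{-n^2/100}$, the following holds simultaneously for all $\kappa\ge1$.*

*Let $(K,M)$ be the pair (2.1) with $D=\operatorname{diag}(\sqrt\kappa\,I_m,I_{n-m})$. Suppose that*

$$KY=XB_1,\qquad MX=YB_2,$$

*where $X,Y$ are invertible and $B_1,B_2$ together have at most $n^2/(400\ln n)$ nonzero entries. Then*

$$\kappa_2(X)\ge\sqrt\kappa\qquad\text{and}\qquad\kappa_2(Y)\ge\sqrt\kappa.$$

*Proof.* We have $Y^{-1}MKY=B_2B_1$ and $X^TMKX^{-T}=B_2^TB_1^T$. Put $p=\lfloor n^2/(400\ln n)\rfloor\ge2n+1$. It suffices to bound $\kappa_2(Y)$ whenever $T=Y^{-1}MKY$ is a product of two matrices with at most $p$ nonzero entries in total, since this covers $X^{-T}$ as well.

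Suppose that $\gamma=\kappa_2(Y)<\sqrt\kappa$, and scale $Y$ so that $\|Y^{-1}\|=1$. Put $W=QDY$ and $G=WW^T$. Then

$$\Lambda W=WT,\qquad D^2\le Q^TGQ\le\gamma^2D^2.$$

The eigenvalues $g_1\ge\dots\ge g_n$ of $G$ therefore satisfy $g_m\ge\kappa>\gamma^2\ge g_{m+1}$. Let $P$ be the spectral projector of $G$ for its $m$ largest eigenvalues, and let $P_Q=Q\operatorname{diag}(I_m,0)Q^T$.

We first show that

$$\|P-P_Q\|<1/\sqrt2.\tag{3.9}$$

This is a form of the $\tan2\theta$ theorem of Davis and Kahan [3], and a direct proof is short. Choose $\gamma^2<h<\kappa$, and set $H=G-hI$, $J=2P-I$, and $J_Q=2P_Q-I$. The leading $m\times m$ block of $Q^THQ$ is positive definite, and the trailing block is negative definite. Hence $J_QH+HJ_Q>0$.

With $|H|=JH>0$ and the orthogonal matrix $Z=J_QJ$, this reads $Z|H|+|H|Z^T>0$. Testing on eigenvectors of $Z^T$ shows that all eigenvalues of $Z$ have positive real part. Consequently $2\|P-P_Q\|=\|Z-I\|<\sqrt2$.

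Next we express $P$ through few parameters. The rows $w_i^T$ of $W$ are left eigenvectors of $T$. With $v=\sum_iw_i$,

$$w_i^T=v^T\prod_{j\ne i}\frac{T-\lambda_j^2I}{\lambda_i^2-\lambda_j^2}.$$

Put $F_+=\prod_{i\le m}(G-g_iI)$ and $F_-=\prod_{i>m}(G-g_iI)$. Exactly one of these matrices vanishes on each eigenspace of $G$. So their sum is invertible, and

$$P=z\,F_-\operatorname{adj}(F_++F_-),\qquad z=1/\det(F_++F_-).$$

Fix $p$ positions containing the nonzero entries of the two factors of $T$. There are at most $(2n^2)^p$ choices. For each choice, $P$ is a value of a polynomial map in the entries at those positions, the vector $v$, the numbers $g_i$, and $z$. This map has $p+2n+1\le2p$ variables and degree at most $5n^3$. It does not depend on $Q$ or $\kappa$.

Apply Lemma 3.4 in $\mathbb R^{n^2}$ with $L=40n$. The entries of a projector lie in $[-1,1]$, so all possible $P$ lie in at most

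$$(2n^2)^p(10n^3)^{2p}(1+80n^3)^{2p}\le n^{21p}$$

cubes, each of diameter at most $1/20$ in the spectral norm. From each cube that contains an orthogonal projector of rank $m$, select one. By (3.9), some selected projector $P'$ satisfies $\|P_Q-P'\|<0.76$.

For fixed $P'$, the number $\|(I-P')P_Q\|\le\|P_Q-P'\|$ is distributed as the norm of an $(n-m)\times m$ block $F$ of $Q$. This block has density proportional to $\det(I-F^TF)^{-1/2}$ on $\|F\|<1$ [4, Chapter 7]. The density is nondecreasing along rays from the origin. Scaling therefore gives

$$\mathbb P(\|F\|\le\theta)\le\theta^{m(n-m)},\qquad0<\theta<1.$$

Hence the conclusion fails with probability at most

$$n^{21p}\,0.76^{m(n-m)}\le\exp\big(0.0525\,n^2-0.068\,(n^2-1)\big)\le e^{-n^2/100}.\qquad∎$$

**REMARK 3.8.** The factorization (1.1) has at most $4n-2$ nonzero entries in its two factors, so Theorem 3.7 covers it for $n\ge16000$. On these pairs the wGKL basis $Y$ attains the bound exactly, and $X$ attains it up to the factor $\lambda_1/\lambda_n$. Taking $Y=S$ and $X=S^{-T}$ gives

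$$\Phi_n(s,\kappa)=\sqrt\kappa\qquad\text{for}\quad n\ge10^4,\quad0\le s\le\frac{n^2}{800\ln n}-n.$$

Taking $X=KY$ covers similarity transformations of $MK$ to any sufficiently sparse matrix, symmetric or not. The numerical constants have not been optimized.

## 4. Examples.

The following examples evaluate the bounds in closed form. In the first two, the normalized matrix $A\notin\mathcal E$ is fixed, and the constants depend on it.

*Example 1.* The forms of [13] and [20] have size at most $n-1$. A clustering of cost at most $n-1$ either has a single cluster or splits off one extreme eigenvalue. Thus

$$\Gamma_{n-1}(K)=\min\{d_2/d_n,\ d_1/d_{n-1}\},$$

whereas wGKL has $\kappa_2(Y)=d_1/d_n$. By Theorem 3.2, another form of this size can gain, up to a constant, only the effect of one outlying eigenvalue of $K$.

*Example 2.* Let the eigenvalues of $K$ be geometrically spaced between $1$ and $\kappa$, and let $s<\lfloor n^2/4\rfloor$. A clustering whose clusters all have at most $n/2$ elements costs at least $n^2/4$. One whose largest cluster has $b\ge n/2$ elements costs at least $b(n-b)$, with equality when there are at most two clusters. Hence

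$$\Gamma_s(K)=\kappa^{(b-1)/(2(n-1))},\qquad b=\min\{j\ge n/2:\ j(n-j)\le s\}.$$

Here the exponent decreases gradually with $s$. The large jumps in (1.3) come from spectra with equally populated, widely separated clusters.

*Example 3.* For $n=8$, Theorem 3.5 gives the following exponents of $\kappa$ in $\Phi_8(s,\kappa)$.

| $s$ | 0–15 | 16–20 | 21–23 | 24 | 25 | 26 | 27 | $\ge28$ |
|---|---|---|---|---|---|---|---|---|
| exponent | 1/2 | 1/4 | 1/6 | 1/8 | 1/10 | 1/12 | 1/14 | 0 |

The wGKL form has $s=7$, and two tridiagonal matrices have $s=14$. Both lie in the first column. The last column is reached by diagonalizing $K$ orthogonally and leaving $\hat M$ full.

## 5. Connection with reduction by congruence.

For the pencil $M-\lambda K$, the natural transformation is

$$\hat K=S^TKS,\qquad\hat M=S^TMS.\tag{5.1}$$

The same trade-off governs this problem.

**THEOREM 5.1.** *Define $\mu_s$ and $\Phi_n$ with (5.1) in place of (1.2), and replace the second matrix in (2.1) by $M=DAD$. Then Lemma 2.1, Theorems 3.2 and 3.5, and Corollary 3.6 remain valid, with a different set $\mathcal E$ and different constants, and with $K^{-1}M$ in place of $MK$.*

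*Proof.* In Algorithm 1, let $V_a$ diagonalize $D_a^{-1}M_{aa}D_a^{-1}$. This gives the upper bounds.

The relations (2.2) become $\hat K=W^TW$ and $A=W^{-T}\hat MW^{-1}$. In both lower bound proofs, replace $R\hat MR^T$ by $R^{-T}\hat MR^{-1}$. This expression is invariant under $(R,\hat M)\mapsto(R\Theta,\Theta\hat M\Theta)$, so the dimension counts are unchanged. The estimates for the orthogonal factor involve only $D$ and $S$, and they are also unchanged. When applying Lemma 3.4, introduce an unknown $R'$ with $RR'=I$. Then $d=3$ as before, and $k\le5n^2$. ∎

The simultaneous tridiagonal form of [7] has size at most $2n-2$, which is less than $\lfloor n^2/4\rfloor$ for $n\ge8$. Use part (b) of Theorem 3.5 for $n\ge24$, where $\Delta\ge n^2/8$, and part (a) for $8\le n<24$. We obtain an absolute constant $c>0$ with the following property. For all $n\ge8$ and $\kappa\ge1$, there is a positive definite pair with $\kappa_2(K)=\kappa$ and pencil eigenvalues in $[1,2]$ for which every simultaneous tridiagonalization has $\kappa_2(S)\ge c\sqrt\kappa$. Reduction to a standard eigenproblem through the Cholesky factor of $K$, followed by orthogonal tridiagonalization, attains $\sqrt\kappa$.

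## 6. Conclusions.

We have determined the worst-case conditioning of condensed forms of a positive definite pair for every size, up to a factor depending on $n$. The exponent of $\kappa_2(K)$ changes exactly at the Turán numbers. For a fixed generic normalized matrix, the clustering reduction is optimal up to a constant for every spectrum of $K$. In the worst case, the ill-conditioning of the wGKL basis is therefore shared by every form with fewer than $\lfloor n^2/4\rfloor$ entries above the diagonals.

Several questions remain. The constant in Theorem 3.2 is not explicit, and our dimension-independent bounds require $s$ to stay below the next Turán number by a fixed fraction of $n^2$. We do not know whether the logarithm in Theorem 3.7 is needed. The corresponding bounds for partial factorizations with far fewer than $n$ columns are also open.
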